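# A Short Proof of the Oracle Property in Mutual Transfer Learning, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cheng, Qiao and Cheng (2020) states that the oracle estimator in mutual transfer learning is, with probability tending to one, a local minimizer of a concave fusion criterion. We give an elementary proof of the step from separated oracle estimates to local minimality. It uses one chain of inequalities and Markov's inequality, and it needs no design condition, tail bound or convergence rate. We then establish separation by a Gauss–Markov comparison. The theorem cannot be proved exactly as printed, because it is false, even for Gaussian data. We prove it with the printed tuning and signal conditions when the number of subgroups is bounded and either the subgroups contain growing numbers of units or the random effects are Gaussian. For any admissible number of subgroups, we prove it under one further signal condition, whose order cannot be improved in general.

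## 1. Introduction

Mutual transfer learning (MTL) concerns a collection of data units, each of which may both lend and borrow information. Cheng et al. (2020), hereafter CQC, model the units by a linear mixed-effects regression in which some coefficients are shared only within unknown subgroups. They estimate the subgroups with a concave pairwise fusion penalty; Xu et al. (2022) later proposed a faster method. The central guarantee of CQC is their Theorem 4.2, the *oracle property*: the estimator that knows the subgroups is a local minimizer of the penalized criterion with probability tending to one.

The standard route to such results is that of Ma & Huang (2017) and Ma et al. (2016), in the tradition of Fan & Li (2001). One first bounds the error of the oracle estimator. One then compares each point near the truth with its subgroup-wise average, rewrites a Taylor expansion in terms of pairwise differences, and controls all unit-level scores by maximal inequalities and the error bound. CQC likewise state their theorem in terms of an oracle error bound, their Theorem 4.1(i). We have not consulted their supplementary proofs, and we use none of their results.

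In the mixed model most of this work can be avoided. The random effects cap the curvature of the loss in the unit-specific coefficients, whatever the design. The gradient is therefore bounded by the *value* of the loss, and the oracle estimator has no larger loss than the true parameter. A single expectation controls all the scores at once.

The same cap limits the information in each unit. A subgroup effect is estimated at a rate set by the number of *units* in the subgroup, rather than the number of observations. As a consequence, Theorems 4.1(i) and 4.2 of CQC are both false as printed. We therefore prove a corrected theorem. It contains the whole implication from their error bound to their oracle property, and it also establishes the oracle property without that bound.

Several ingredients are borrowed. Comparison with a point of the oracle subspace is as in Ma & Huang (2017), and our form of it is the exact penalty principle (Clarke, 1983, Proposition 2.4.3). That a strict gradient bound yields a local minimizer is familiar in sparse regression; see Loh & Wainwright (2017) and the short argument in Shin & Park (2026). Bounding a gradient by the loss is the self-bounding property of smooth functions (e.g., Srebro et al., 2010). The use of the Berry–Esseen theorem for small-ball probabilities is also standard (e.g., Rudelson & Vershynin, 2008). Our contributions are the resulting proof for the mixed model, the corrected conditions and the counterexamples.

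Section 2 recalls the model and the estimators. Section 3 states the guarantees, and Section 4 gives the counterexamples. All proofs are in the supplementary material that follows the references.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|v\|_W^2=v^\top Wv$, and $\preceq$ is the positive semidefinite order. We write $a_N\gg b_N$ when $b_N/a_N\to0$. Limits are taken as $N\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on the model constants $\tau,\sigma_\varepsilon,c_e,c_f,C_f$ introduced below, which are fixed.

## 2. Methodology

### 2.1. Two-Layer Model

The units $1,\dots,M$ are partitioned into $S\ge2$ subgroups $\mathcal G_1,\dots,\mathcal G_S$. Unit $i\in\mathcal G_s$ has $n_i>p+q$ observations,

$$
y_i=x_i\beta_0+z_i\theta_{i0}+z_iu_i+\varepsilon_i,\qquad \theta_{i0}=\alpha_{s0},
$$

where $\beta_0\in\mathbb R^p$ and $\alpha_{s0}\in\mathbb R^q$. Stacking all $N=\sum_in_i$ observations gives

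$$
Y=X\beta_0+Z\Theta_0+ZU+\mathcal E,\qquad \Theta_0=A\alpha_0 .
$$

Here $Z=\operatorname{diag}(z_1,\dots,z_M)$, and $A$ copies $\alpha_s$ to every unit of $\mathcal G_s$.

The $u_i$ are i.i.d. and centered, with covariance $\Psi\succeq\tau I$ for some $\tau>0$. The noise $\mathcal E$ is centered with covariance $\sigma_\varepsilon^2I$. We make the usual sampling conventions explicit: the design, $U$ and $\mathcal E$ are mutually independent, and the rows of the matrices $(x_i,z_i)$ are independent with a common second moment matrix $\Sigma$. Given the design, $Y$ has covariance $W^{-1}$, where

$$
W=\operatorname{diag}(W_1,\dots,W_M),\qquad W_i=(\sigma_\varepsilon^2I+z_i\Psi z_i^\top)^{-1}.
$$

Let $m_s=|\mathcal G_s|$ and $g_s=\sum_{i\in\mathcal G_s}n_i$ count the units and the observations in subgroup $s$. The symbols $m_{\min},g_{\min},g_{\max},n_{\min}$ denote the corresponding extremes. All of $p,q,S,M$ may grow with $N$.

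### 2.2. MTL and Oracle Estimators

The MTL criterion is $Q=L+\operatorname{Pen}$, where

$$
L(\beta,\Theta)=\frac1{2N}\|Y-X\beta-Z\Theta\|_W^2,\qquad
\operatorname{Pen}(\Theta)=\sum_{i<j}p_\gamma(\|\theta_i-\theta_j\|;\lambda).
$$

The confidence distribution criterion of CQC, their equation (8), replaces each $y_i$ by its $W_i$-orthogonal projection onto the column space of $(x_i,z_i)$. By Pythagoras' theorem this changes $Q$ by a constant. The two criteria thus have the same local minimizers.

The oracle estimator $(\widehat\beta,\widehat\alpha)$ minimizes $L(\beta,A\alpha)$, and we put $\widehat\Theta=A\widehat\alpha$. It is the generalized least squares (GLS) estimator for the design $(X,ZA)$, and it is unique when this matrix has full column rank. The true and estimated separations are

$$
\Delta=\min_{s\ne t}\|\alpha_{s0}-\alpha_{t0}\|,\qquad
\widehat\Delta=\min_{s\ne t}\|\widehat\alpha_s-\widehat\alpha_t\|,
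$$

with $\widehat\Delta=0$ if the rank is deficient.

## 3. Theoretical Guarantees

Assumptions 3.1–3.4 and condition (1) below are the hypotheses of Theorem 4.2 of CQC.

### 3.1. Oracle Estimator

Call a random vector $V$ *$\kappa$-sub-Gaussian* if $P(|v^\top V|>t\|v\|)\le2e^{-\kappa t^2}$ for all $v$ and all $t>0$.

**Assumption 3.1** (Design). Each design row is $c_f$-sub-Gaussian, and $C_fI\preceq\Sigma\preceq C_f^{-1}I$.

**Assumption 3.2** (Random Effects and Noise). Both $U$ and $\mathcal E$ are $c_e$-sub-Gaussian.

**Assumption 3.3** (Growth). We have $g_{\min}\gg(p+Sq)^{1/2}N^{3/4}$, $M=o(e^{n_{\min}})$ and $p+Sq=o(e^{g_{\max}})$.

**Proposition 3.1** (Oracle Variance). *Under Assumptions 3.1–3.3 there is an event $\mathcal D$, determined by the design, with $P(\mathcal D)\to1$, on which $(X,ZA)$ has full column rank and*

$$
\operatorname{Cov}(\widehat\alpha_s\mid X,Z)\preceq \frac{C}{m_s}\,I,\qquad s=1,\dots,S.
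$$

This order is exact, since equation (S.6) gives $\operatorname{Cov}(\widehat\alpha_s\mid X,Z)\succeq\Psi/m_s$. In contrast, Theorem 4.1(i) of CQC asserts that the oracle error is, with probability tending to one, at most

$$
\phi_N=\sqrt5\,c_e^{-1/2}c_f^{1/2}C_f^{-1}(\tau\wedge\sigma_\varepsilon^2)^{-1/2}\sigma_\varepsilon\,
\frac{\sqrt{(p+Sq)N\log N}}{g_{\min}} .
$$

Take balanced Gaussian data with $p,q,S$ fixed and $n_i\equiv n\gg\log N$. Then $\phi_N$ has order $\sqrt{\log N/(Mn)}$, while the error has order $M^{-1/2}$. So that bound cannot be used in general.

### 3.2. Theoretical Properties of the MTL Estimator

**Assumption 3.4** (Penalty). The function $p_\gamma(\cdot\,;\lambda)$ is even and vanishes at zero. On $[0,\infty)$ it is nondecreasing, concave, and continuously differentiable outside a finite set. Its right derivative at zero is $\lambda$, and it is constant on $[a\lambda,\infty)$ for a constant $a>0$.

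The next proposition is the core of the proof. It holds in finite samples and does not use Assumptions 3.1–3.3.

**Proposition 3.2** (Local Minimality). *Let Assumption 3.4 hold, and fix any design for which $(X,ZA)$ has full column rank.*

*(i) Outside an event of probability at most $1/(\tau N\lambda^2)$, the inequality $\widehat\Delta>a\lambda$ implies that $(\widehat\beta,\widehat\Theta)$ is a strict local minimizer of $Q$.*

*(ii) Suppose the penalty is strictly increasing on $[0,a\lambda]$. If $0<\|\widehat\alpha_s-\widehat\alpha_t\|<a\lambda$ for some $s,t$, then $(\widehat\beta,\widehat\Theta)$ is not a local minimizer of $Q$.*

**Theorem 3.1** (Oracle Property). *Suppose that Assumptions 3.1–3.4 hold and*

$$
\phi_N\ll\lambda\ll a^{-1}\Delta. \tag{1}
$$

*(i) We have*

$$
P\big((\widehat\beta,\widehat\Theta)\text{ is a strict local minimizer of }Q\big)\ \ge\ P(\widehat\Delta>a\lambda)-o(1).
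$$

*(ii) Both probabilities tend to one in each of the following cases:*

- *(a) $m_{\min}\Delta^2\gg\log S$;*
- *(b) $S$ is bounded, and either $m_{\min}\to\infty$ or the $u_i$ are Gaussian.*

Part (i) covers every instance in which the error bound of CQC is valid. Indeed, an error of at most $\phi_N$ gives $\widehat\Delta\ge\Delta-2\phi_N>a\lambda$ for large $N$.

For the usual penalties, part (i) is also exact up to ties. The minimax concave penalty (MCP; Zhang, 2010), SCAD and the truncated Lasso all satisfy the condition of Proposition 3.2(ii) with $a=\gamma$. Suppose that $P(\widehat\Delta\in\{0,a\lambda\})\to0$, as is the case when $\mathcal E$ has a density. Then, for these penalties, the oracle property holds *if and only if* $P(\widehat\Delta>a\lambda)\to1$.

Part (ii) verifies this separation from the model. The alternative "(a) or (b)" is our addition to the printed statement. In case (b), the whole range (1) is retained, including signals smaller than the standard error $m_{\min}^{-1/2}$.

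## 4. Counterexamples

In both examples $p=q=1$, the design rows are i.i.d. $\mathcal N(0,I_2)$, and $\mathcal E\sim\mathcal N(0,I)$. Each subgroup has $m$ units of size $n$. The penalty is the MCP,

$$
p_\gamma(t;\lambda)=\lambda\int_0^{|t|}\big(1-x/(\gamma\lambda)\big)_+\,dx,
$$

with $a=\gamma$ fixed. Section S.4 verifies that both examples satisfy Assumptions 3.1–3.4 and (1), and proves the stated failures.

**Example 4.1** (Few Units). Fix $m$, take $S=2$, and let $n\to\infty$. Let $u_i=\pm1$ with equal probabilities, $\alpha_{10}=0$, $\alpha_{20}=2$ and $\lambda=N^{-1/4}$. With probability at least $4^{-m}-o(1)$, the oracle estimator is not a local minimizer.

**Example 4.2** (Many Subgroups). Let $S\to\infty$, $m=S^3$, $n=S^4$ and $u_i\sim\mathcal N(0,1)$. Set

$$
\Delta=\sqrt{(\log S)/m},\qquad \alpha_{s0}=s\Delta,\qquad \lambda=\Delta/\sqrt S .
$$

With probability tending to one, the oracle estimator is not a local minimizer.

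Either example refutes the printed theorem. Together they show that neither of the two requirements in (b) can be dropped. Example 4.2 also shows that "$\gg$" in (a) cannot be replaced by "$\ge$".

## Supplementary Material

Section S.1 is elementary. The later sections use three standard results.

- **Gauss–Markov theorem** (Aitken, 1935). Consider a linear model with a design of full column rank and a known positive definite error covariance. The GLS estimator of any linear function of the coefficients has the least variance among its linear unbiased estimators.

- **Sample second moments** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let the $r\times d$ matrix $F$ have independent $c_f$-sub-Gaussian rows with second moment matrix $\Sigma$. For every $t\ge0$, with probability at least $1-2e^{-ct^2}$,
$$
\|F^\top F/r-\Sigma\|\le\max(\delta,\delta^2),\qquad\delta=(C\sqrt d+t)/\sqrt r,
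$$
where $c,C$ depend only on $c_f$.

- **Berry–Esseen theorem** (Feller, 1971, Section XVI.5), needed only for case (b). Let the $T_i$ be independent and centered, with $v^2=\sum_iET_i^2>0$. The distribution functions of $\sum_iT_i$ and $\mathcal N(0,v^2)$ differ by at most $6v^{-3}\sum_iE|T_i|^3$.

### S.1. Proof of Proposition 3.2

**(i)** Since $W^{-1}\succeq\tau ZZ^\top$, we have $\|Z^\top W^{1/2}\|^2\le1/\tau$. Hence, at every point,

$$
\|\nabla_\Theta L\|^2=\frac{\|Z^\top W(Y-X\beta-Z\Theta)\|^2}{N^2}\le\frac{2L(\beta,\Theta)}{\tau N}.
$$

By the definition of the oracle estimator, $L(\widehat\beta,\widehat\Theta)\le L(\beta_0,\Theta_0)$. Moreover, $E[2L(\beta_0,\Theta_0)]=\operatorname{tr}(WW^{-1})/N=1$. Markov's inequality therefore gives

$$
\|\nabla_\Theta L(\widehat\beta,\widehat\Theta)\|<\lambda \tag{S.1}
$$

outside an event of probability at most $1/(\tau N\lambda^2)$.

Assume (S.1) and $\widehat\Delta>a\lambda$, and choose $\mu$ strictly between the two sides of (S.1). For small $\epsilon>0$, three facts hold throughout the convex neighborhood

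$$
\mathcal B=\Big\{(\beta,\Theta):\|\beta-\widehat\beta\|<\epsilon,\ \max_i\|\theta_i-\widehat\theta_i\|<\epsilon\Big\}.
$$

- We have $\|\nabla_\Theta L\|<\mu$, by continuity.
- Each between-subgroup penalty term is constant, because $\widehat\Delta>a\lambda$.
- Each within-subgroup term is at least $\mu\|\theta_i-\theta_j\|$, because the penalty has slope $\lambda>\mu$ at zero. These terms vanish at $\widehat\Theta$.

Given $(\beta,\Theta)\in\mathcal B$, form $\Theta^*$ by giving every unit the coefficient of the first unit in its subgroup. Then $(\beta,\Theta^*)\in\mathcal B$, and $\Theta^*$ lies in the range of $A$. Keep only the within-subgroup pairs that contain a first unit. This yields

$$
\begin{aligned}
\operatorname{Pen}(\Theta)-\operatorname{Pen}(\widehat\Theta)
&\ge\mu\sum_i\|\theta_i-\theta_i^*\|\ \ge\ \mu\|\Theta-\Theta^*\|\\
&\ge L(\beta,\Theta^*)-L(\beta,\Theta)\\
&\ge L(\widehat\beta,\widehat\Theta)-L(\beta,\Theta).
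\end{aligned}
$$

The second line is the mean value theorem, and it is strict unless $\Theta=\Theta^*$. The third line is the definition of the oracle estimator, and it is strict unless $(\beta,\Theta^*)=(\widehat\beta,\widehat\Theta)$. Thus $Q(\beta,\Theta)>Q(\widehat\beta,\widehat\Theta)$ at every other point of $\mathcal B$.

**(ii)** Consider $(\widehat\beta,(1-\epsilon)\widehat\Theta)$ as $\epsilon\downarrow0$. This point stays in the subspace on which the oracle estimator minimizes the quadratic $L$, so $L$ rises by $O(\epsilon^2)$. No penalty term rises. Let $d=\|\widehat\alpha_s-\widehat\alpha_t\|\in(0,a\lambda)$. By concavity, a term joining subgroups $s$ and $t$ falls by at least

$$
\epsilon d\,\frac{p_\gamma(a\lambda;\lambda)-p_\gamma(d;\lambda)}{a\lambda-d},
$$

which is a positive multiple of $\epsilon$. Hence $Q$ decreases for all small $\epsilon$. ∎

### S.2. Proof of Proposition 3.1

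We compare the oracle estimator with ordinary least squares (OLS) on a roughly balanced subsample.

Put $\ell=\min(n_{\min},\lceil\sqrt N\rceil)$. Since $g_{\min}\le N$ and $M\le N$, Assumption 3.3 gives $\ell=o(g_{\min})$, $Me^{-\ell}\to0$, and $p+q\le\ell$ for large $N$. Apply the second moment bound with $ct^2=\ell$. There is a constant $C_0$ such that any prespecified set of $r\ge\ell$ design rows, stacked as $F$, satisfies

$$
\|F^\top F/r-\Sigma\|\le C_0\sqrt{\ell/r} \tag{S.2}
$$

with probability at least $1-2e^{-\ell}$.

Fix an integer $K\ge(2C_0/C_f)^2$, and retain the first $\min(n_i,K\ell)$ observations of each unit. Every unit retains between $\ell$ and $K\ell$ rows, so subgroup $s$ retains at least $m_s\ell$ rows. It also retains at least $\min(g_{\min},K\ell)$ rows, which equals $K\ell$ for large $N$. Let $\mathcal D$ be the event that (S.2) holds for the retained rows of every unit and of every subgroup. Then $P(\mathcal D)\ge1-4Me^{-\ell}\to1$.

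Let $F_s$ be the retained design of subgroup $s$, and let $V_s$ be the conditional covariance of its retained responses. The matrix $V_s$ is block diagonal over units, and Assumption 3.2 gives $\|\Psi\|\le2/c_e$. On $\mathcal D$, therefore,

$$
F_s^\top F_s\succeq\tfrac12C_f\,m_s\ell\,I,\qquad
\|V_s\|\le\sigma_\varepsilon^2+\|\Psi\|(C_f^{-1}+C_0)K\ell\le C\ell .
$$

Every $F_s$ has full column rank, and hence so does $(X,ZA)$. The OLS estimator based on $F_s$ is linear and unbiased for $(\beta_0,\alpha_{s0})$, with covariance at most

$$
\|V_s\|(F_s^\top F_s)^{-1}\preceq (C/m_s)I .
$$

By the Gauss–Markov theorem, the same bound holds for $\widehat\alpha_s$. ∎

### S.3. Proof of Theorem 3.1

**(i)** Since $g_{\min}\le N$, we have $\phi_N\ge c(\tau N)^{-1/2}$. Thus (1) gives $\tau N\lambda^2\to\infty$. Apply Proposition 3.2(i) and average over the design.

**(ii)** Condition on a design in $\mathcal D$; all bounds below are uniform over such designs. Fix $s\ne t$, labeled so that $m=m_s\le m_t$, and put

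$$
\pi_{st}=P(\|\widehat\alpha_s-\widehat\alpha_t\|\le a\lambda).
$$

It suffices to show that the sum of $\pi_{st}$ over all pairs tends to zero.

Let $e$ be the unit vector in the direction of $\alpha_{s0}-\alpha_{t0}$. By linearity, $e^\top(\widehat\alpha_s-\widehat\alpha_t)=b^\top Y$ for a vector $b$ determined by the design. Write $h=Z^\top b$, with blocks $h_i\in\mathbb R^q$. Since GLS is unbiased for every value of the coefficients,

$$
b^\top Y=\|\alpha_{s0}-\alpha_{t0}\|+h^\top U+b^\top\mathcal E,\qquad \sum_{i\in\mathcal G_s}h_i=e. \tag{S.3}
$$

Proposition 3.1 gives $\tau\|h\|^2+\sigma_\varepsilon^2\|b\|^2\le\operatorname{Var}(b^\top Y)\le C/m$. Hence $\|h\|^2+\|b\|^2\le B/m$ for a constant $B$. Also $\pi_{st}\le P(|b^\top Y|\le a\lambda)$.

For large $N$ we have $a\lambda<\Delta/2$. Then $|b^\top Y|\le a\lambda$ forces $|h^\top U|$ or $|b^\top\mathcal E|$ to exceed $\Delta/4$. By Assumption 3.2,

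$$
\pi_{st}\le4\exp(-c\,m\Delta^2). \tag{S.4}
$$

*Case (a).* The sum over pairs is at most $2S^2\exp(-c\,m_{\min}\Delta^2)$, which tends to zero.

*Case (b).* When the signal is weak, the random effects themselves keep the estimates apart. Let $J=\{i\in\mathcal G_s:\|h_i\|\le2B/m\}$. Then

$$
\sum_{i\in\mathcal G_s\setminus J}\|h_i\|\le\frac m{2B}\|h\|^2\le\frac12 .
$$

By (S.3), $\sum_{i\in J}\|h_i\|\ge1/2$. The Cauchy–Schwarz inequality then gives $w^2:=\sum_{i\in J}\|h_i\|^2\ge1/(4m)$.

The sum $T=\sum_{i\in J}h_i^\top u_i$ has variance at least $\tau w^2$, and Assumption 3.2 gives

$$
\sum_{i\in J}E|h_i^\top u_i|^3\le C\sum_{i\in J}\|h_i\|^3\le Cw^2/m .
$$

By the Berry–Esseen theorem, $T$ falls in any given interval of length $2a\lambda$ with probability at most $Ca\lambda/w+C/(mw)$. Since $T$ is independent of $b^\top Y-T$,

$$
\pi_{st}\le C\big(a\lambda\sqrt m+m^{-1/2}\big). \tag{S.5}
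$$

If the $u_i$ are Gaussian, then $T$ is exactly normal and the term $m^{-1/2}$ is absent.

Put $\rho=a\lambda/\Delta$, which tends to zero by (1). If $m\Delta^2\ge1/\rho$, then (S.4) gives $\pi_{st}\le4\exp(-c/\rho)$. Otherwise $a\lambda\sqrt m<\sqrt\rho$, and (S.5) gives $\pi_{st}\le C\sqrt\rho+o(1)$. Thus $\pi_{st}\to0$, and the number of pairs is bounded. ∎

### S.4. Verification of Examples 4.1 and 4.2

**A variance identity.** In the general model, put

$$
\bar u_s=\frac1{m_s}\sum_{i\in\mathcal G_s}u_i,\qquad R_s=\widehat\alpha_s-\alpha_{s0}-\bar u_s .
$$

Condition on a design of full rank and fix $e\in\mathbb R^q$. As in (S.3), $e^\top(\widehat\alpha_s-\alpha_{s0})=h^\top U+b^\top\mathcal E$ with $\sum_{i\in\mathcal G_s}h_i=e$. Its covariance with $e^\top\bar u_s$ is therefore $e^\top\Psi e/m_s$, which equals $\operatorname{Var}(e^\top\bar u_s)$. Hence

$$
\operatorname{Var}(e^\top\widehat\alpha_s\mid X,Z)=e^\top\Psi e/m_s+E\big[(e^\top R_s)^2\mid X,Z\big]. \tag{S.6}
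$$

**Facts common to both examples.** Here $\Psi=1$, and Assumptions 3.1 and 3.2 hold with $c_f=C_f=c_e=1/2$. For the signs in Example 4.1 this is Hoeffding's inequality. The MCP satisfies Assumption 3.4.

For $i\in\mathcal G_s$, the unit-level OLS coefficient of $z_i$ equals $\alpha_{s0}+u_i$ plus a noise term. The conditional variance of that term is the reciprocal of a $\chi^2_{n-1}$ variable, and so has mean $1/(n-3)$. Compare $\widehat\alpha_s$ with the average of these $m$ coefficients. The Gauss–Markov theorem and (S.6) give

$$
ER_s^2\le\frac1{m(n-3)}. \tag{S.7}
$$

Because the noise is Gaussian, $\widehat\Delta>0$ almost surely. By Proposition 3.2(ii), it remains to bound $P(\widehat\Delta<a\lambda)$ from below.

**Example 4.1.** The number $M$ is fixed, $g_{\min}=N/2$, and $\phi_N$ has order $\sqrt{\log N/N}$. Thus Assumption 3.3 and (1) hold. The event $\{\bar u_1=1,\ \bar u_2=-1\}$ has probability $4^{-m}$, and on it $\widehat\Delta=|R_2-R_1|$. By (S.7), $R_2-R_1=O_P(N^{-1/2})=o_P(\lambda)$. Hence $P(\widehat\Delta<a\lambda)\ge4^{-m}-o(1)$.

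**Example 4.2.** Here $M=n=S^4$, $N=S^8$ and $g_{\min}=S^7\gg S^{1/2}N^{3/4}$, so Assumption 3.3 holds. Condition (1) holds because $\phi_N$, $\lambda$ and $\Delta$ have respective orders $S^{-5/2}$, $S^{-2}$ and $S^{-3/2}$, each multiplied by $\sqrt{\log S}$. By (S.7), $E\sum_sR_s^2=O(S^{-6})$, so $\max_s|R_s|=o_P(\lambda)$.

The differences $\bar u_{2k}-\bar u_{2k-1}$, for $1\le k\le\lfloor S/2\rfloor$, are independent $\mathcal N(0,2/m)$ variables. For large $S$, each lies in $[-\Delta,-\Delta+a\lambda/2]$ with probability at least

$$
\frac{a\lambda}2\sqrt{\frac m{4\pi}}\,\exp(-m\Delta^2/4)
=\frac{a\sqrt{\log S}}{4\sqrt\pi}\,S^{-3/4}\gg\frac1S .
$$

With probability tending to one, this happens for some $k$. For that $k$,

$$
|\widehat\alpha_{2k}-\widehat\alpha_{2k-1}|\le a\lambda/2+2\max_s|R_s| .
$$

Hence $P(\widehat\Delta<a\lambda)\to1$. ∎
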